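# The Feedback Cost of Spreading Code Design for Widely-Linear CDMA: Sharp Bounds for Equal-Power Users at Even Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous CDMA uplink with real symbols and widely-linear reception is considered. Buzzi, Poor and Zappone showed that $2N$ users can be made orthogonal with processing gain $N$, using codes matched to the carrier phases. Here the receiver may send back only $B$ bits, and the users have equal received powers and independent uniform phases. For $2N$ users and a signal-to-noise ratio of at least $1+\sqrt2$ (3.83 dB), the largest average sum-capacity is determined at every feedback rate $B/N$. The upper bound holds for every $N$ and every codebook. It is attained as $N\to\infty$ by assigning each of $N$ orthogonal codes to two users and quantizing their phase differences. At lower signal-to-noise ratios the bound is proved for low feedback rates, and at all rates for codebooks of Welch-bound-equality sets. Two further sharp bounds need no assumption on the noise level. One concerns the eigenvalue spread of $2N$ users, and the other the total squared correlation at every even load.

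## I. Introduction, motivation and summary of results

The optimal spreading codes of a synchronous code division multiple access (CDMA) system are well understood. Welch-bound-equality (WBE) sets maximize the sum-capacity for equal powers [2], their generalizations do so for arbitrary powers [3], and iterative constructions are given in [4]. Reference [1] extends this theory to real symbols on a complex channel with widely-linear (WL) reception. It shows that $K\le 2N$ users can have orthonormal augmented signatures, and that the sum-capacity is that of a system with processing gain $2N$.

The augmented signatures contain the carrier phases. The codes of [1] therefore depend on quantities observed at the receiver, and must be conveyed to the transmitters. This paper asks how much of the doubling any scheme can retain when $B$ bits are available for that purpose.

The closest earlier results concern a single signature chosen against given random interference. For that problem, [5] analyzes random vector quantization and [6] gives matching large-system bounds. Reference [7] shows that a quarter-turn is the best relative rotation for two users with real constellations, and evaluates the loss caused by random phase offsets. The outage of WL receivers with independent Gaussian channel vectors is studied in [8]. Reference [9] bounds low-order moments of arbitrary code sets under random erasures. None of these gives a converse for the joint choice of all codes under limited feedback, and we are not aware of one elsewhere.

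For equal received powers and independent uniform phases, we prove the following.

- For $K=2N$ and signal-to-noise ratio (SNR) $\gamma\ge1+\sqrt2$, the large-system sum-capacity is an explicit function of $B/N$ (Theorem 1). This range includes the 8.25 dB operating point of [1]. The converse rests on a sharp inequality for all positive moments of a random determinant (Theorem 2).
- For $K=2N$, keeping the eigenvalues of the augmented correlation matrix in $[1-\rho,1+\rho]$ for all phases takes at least $N\log_2(\pi/(2\arcsin\rho))$ bits. This is exact for every $N$ when $\pi/(2\arcsin\rho)$ is an integer (Theorem 3).
- When $K/N$ is an even integer, the least large-system total squared correlation is determined at every feedback rate (Theorem 4).

Several ideas in the proofs are borrowed. Removing one user through a rank-one update is standard in large system analysis [10]. Bounding the derivative of a log-partition function by local constraints, to show that disjoint copies of a small structure are extremal, follows the occupancy method of [11]. The use of first-order optimality conditions on the codes is in the spirit of [12].

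Section II gives the model, Section III treats the sum-capacity, and Section IV the other two measures. Numerical values and conclusions follow in Sections V and VI.

## II. System model and feedback structure

As in [1], the received vector is
$$\mathbf r=\sum_{k=1}^K\sqrt{p_k}\,h_ke^{j\varphi_k}b_ks_k+\mathbf n ,$$
with real unit-variance symbols $b_k$, unit-norm codes $s_k\in\mathbb C^N$ and noise covariance $2\mathcal N_0I$. We assume that $p_kh_k^2/\mathcal N_0=\gamma>0$ for all $k$. The phases $\varphi_k$ are independent, uniform, and known to the receiver. Write $S=[s_1,\dots,s_K]$ and $\alpha=K/N$. The set $S$ is WBE if $SS^H=\alpha I$. Logarithms are natural, and a bar denotes entrywise conjugation.

Let $v_k\in\mathbb R^{2N}$ stack the real and imaginary parts of $e^{j\varphi_k}s_k$. The correlation matrix of the augmented signatures is the Gram matrix $R$ of the $v_k$:
$$R_{kl}=\Re\big(e^{j(\varphi_l-\varphi_k)}s_k^Hs_l\big).$$
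The sum-capacity and the normalized WL total squared correlation of [1] are
$$C=\log\Delta,\quad \Delta=\det(I+\gamma R),\qquad\text{and}\qquad T=\operatorname{tr}R^2 .$$
In this normalization, $C$ is twice the mutual information for real Gaussian inputs.

A *$B$-bit scheme* is a codebook of at most $2^B$ matrices $S$, with a rule that selects one of them as a function of $\varphi$. This covers separate messages to the users, and iterative protocols, with $B$ bits in total.

For integer $\alpha$, a *grouped* code set divides the users into $N$ groups of size $\alpha$. User $k$ of group $i$ receives $s_k=e^{-j\psi_k}e_i$, where $e_1,\dots,e_N$ are orthonormal. For $\alpha=2$ we call the set *paired*. If $\theta_i$ is the residual phase difference in pair $i$, then
$$\Delta=\prod_{i=1}^N\Delta_0(\theta_i),\qquad \Delta_0(\theta)=1+2\gamma+\gamma^2\sin^2\theta. \tag{1}$$

Throughout, $\theta$ is uniformly distributed. For a nonconstant real-analytic function $g$ on a torus and $t\ge0$, put
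$$\Lambda(t)=\log E\,e^{tg(\theta)},\qquad r(t)=\frac{t\Lambda'(t)-\Lambda(t)}{\log2}.$$
Then $r(t)$ increases continuously from $0$ to $\infty$. Define $V_g$ by $V_g(r(t))=\Lambda'(t)$. The next lemma is standard rate-distortion theory [13].

**Lemma 1.**

(a) Let $B=Nr(t)$ with $t>0$, and suppose $E\,e^{tF(S,\varphi)}\le e^{N\Lambda(t)}$ for every codebook entry $S$. Then the scheme has $EF\le NV_g(B/N)$. For $B=0$ the same holds if the hypothesis is true for all small $t>0$.

(b) Let $\theta_1,\dots,\theta_N$ be independent and uniform, and fix $r\ge0$. There is a list of at most $2^{rN}$ shift vectors $\psi$ with $E\max_\psi\sum_ig(\theta_i-\psi_i)\ge NV_g(r)-o(N)$.

*Proof:* (a) Apply Jensen's inequality, and bound the selected entry by the sum over the codebook. This gives $tEF\le B\log2+N\Lambda(t)=Nt\Lambda'(t)$. For $B=0$, divide the first inequality by $t$ and let $t\to0$.

(b) Let $\psi=\theta-\zeta$, where $\zeta$ is independent of $\theta$ and has density $e^{tg-\Lambda(t)}$ relative to the uniform law. Then $I(\theta;\psi)=r(t)$ bits and $Eg(\theta-\psi)=\Lambda'(t)$. Apply the rate-distortion theorem for bounded distortion measures and the continuity of $V_g$. ∎

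## III. Sum-capacity with $B$ feedback bits for $K=2N$

In this section $K=2N$, and $V$ and $r(t)$ refer to $g=\log\Delta_0$.

**Theorem 1.** If $\gamma\ge1+\sqrt2$, then for every $N$ and $B\ge0$, every $B$-bit scheme satisfies
$$EC\le N\,V(B/N).$$
If $\gamma<1+\sqrt2$, the same bound holds when $B/N\le r(1)$, and also when all codebook entries are WBE. For every $\gamma$ and $r\ge0$, paired codebooks with $rN$ bits attain $EC\ge NV(r)-o(N)$.

The WBE condition holds for every code set whose $2N$ augmented signatures are orthonormal for some choice of phases. Theorem 1 follows from (1), Lemma 1 and the following inequality.

**Theorem 2.** Let $S$ consist of $2N$ unit vectors in $\mathbb C^N$, and let $t>0$. Suppose that $t\le1$, or that $\gamma\ge1+\sqrt2$, or that $S$ is WBE. Then
$$E\det(I+\gamma R)^t\le\big(E\,\Delta_0(\theta)^t\big)^N ,$$
with equality for paired codes.

The ranges $t\le1$ and $t\ge1$ need different arguments. In both we write
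$$\Omega(S,\gamma)=t^{-1}\log E\Delta^t .$$

### A. A mean of two numbers

For $a,b>0$, put $q=a\cos^2\theta+b\sin^2\theta$ and
$$L(a,b)=\frac{E\,q^t}{E\,q^{t-1}} .$$
Thus $1/L$ is the mean of $1/q$ when $\theta$ has density proportional to $q^t$. Means of this type go back to [14].

**Lemma 2.**

(a) Let $0<t\le1$ and $a_0\ge b_0>0$. There are $\kappa_0,\kappa_1>0$ such that $L(a,b)\le\kappa_0+\kappa_1ab$ for $0<b\le a\le a_0$, with equality at $(a_0,b_0)$.

(b) Let $t\ge1$, $x>0$, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2\le\lambda$. Then $L(x+\lambda_1,x+\lambda_2)\le L(x+\lambda,x)$.

*Proof:* (a) Laplace's integral for the Legendre function gives $Eq^\nu=(ab)^{\nu/2}P_\nu(z)$, where $z=(a+b)/(2\sqrt{ab})\ge1$. Since $P_\nu>0$ and $((z^2-1)P_\nu')'=\nu(\nu+1)P_\nu$, the function $P_t$ increases and $P_{t-1}$ does not increase. Hence $L$ increases with $z$ when $ab$ is fixed, and so
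$$L(a,b)\le L(a_0,ab/a_0).$$
Next, $L$ is the geometric mean, with weights $t$ and $1-t$, of the power means of $q$ of orders $t$ and $t-1$. It is therefore concave and homogeneous of degree one, with positive partial derivatives. If $c_1,c_2$ are these derivatives at $(a_0,b_0)$, then $L(a_0,b')\le c_1a_0+c_2b'$, with equality at $b'=b_0$. Take $\kappa_0=c_1a_0$ and $\kappa_1=c_2/a_0$.

(b) With $c=|a-b|/(a+b)$, we have $L=\frac{a+b}2(1+c\mu(c))$. Here $\mu(c)$ is the mean of $\cos\theta$ under the density proportional to $(1+c\cos\theta)^{t-1}$. For $c'>c$, the ratio of the two densities is nondecreasing in $\cos\theta$. Thus $\mu$ is nondecreasing, and $\mu(0)=0$. Both $a+b$ and $c$ are largest at $(a,b)=(x+\lambda,x)$. ∎

### B. Proof of Theorem 2 for $t\le1$

Fix $\gamma$, and let $S$ maximize $\Omega(\cdot,\gamma)$. Define
$$\langle X\rangle=\frac{E[X\Delta^t]}{E\Delta^t},\qquad M=\sum_lv_lv_l^T,\qquad G=(I+\gamma M)^{-1},$$
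and
$$x_k=\langle\gamma v_k^TGv_k\rangle>0,\qquad w_{kl}=|s_k^Hs_l|^2,\qquad \xi_k=\sum_lw_{kl}x_l .$$
Then $\gamma\,\partial_\gamma\Omega=\sum_kx_k$. Let $v_k'$ be the real form of $je^{j\varphi_k}s_k$. The projection $\Pi_k=v_kv_k^T+v_k'v_k'^T$ does not depend on the phases.

*Optimality.* Replace every $s_l$ by the normalization of $(I+\epsilon s_ks_k^H)s_l$. At $\epsilon=0$, the derivative of $M$ is $\Pi_kM+M\Pi_k-2\sum_lw_{kl}v_lv_l^T$. The derivative of $\Omega$ must vanish. Since $\gamma GM=I-G$, this gives
$$\langle\operatorname{tr}\Pi_kG\rangle=2-\xi_k. \tag{2}$$

*Removing one user.* Let $G_k=(I+\gamma\sum_{l\ne k}v_lv_l^T)^{-1}$ and
$$\Gamma=I_2+\gamma[v_k,v_k']^TG_k[v_k,v_k'].$$
The eigenvalues $b\le a\le1+\gamma$ of $\Gamma$ do not depend on $\varphi_k$. Also $q=\Gamma_{11}=a\cos^2\theta+b\sin^2\theta$, where $\theta$ is a shift of $\varphi_k$. The rank-one update formulas give
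$$\Delta=\frac q{\det G_k},\qquad\gamma v_k^TGv_k=1-\frac1q,\qquad\gamma v_k'^TGv_k'=\frac{ab}q-1 .$$
Together with (2), these yield
$$\langle1/q\rangle=1-x_k,\qquad\langle(ab-1)/q\rangle=\gamma(2-\xi_k).$$
Under $\langle\cdot\rangle$, the conditional mean of $1/q$ given the other phases is $1/L(a,b)$.

For paired codes, every user has $(a,b)=(a_0,b_0)$, where $a_0=1+\gamma$ and $b_0=(1+2\gamma)/(1+\gamma)$. Hence every user has $x_k=x_0:=1-1/L(a_0,b_0)$.

Apply Lemma 2(a) at this point. It gives $\langle(\kappa_0+\kappa_1ab)/q\rangle\ge1$, that is,
$$(\kappa_0+\kappa_1)(1-x_k)+\kappa_1\gamma(2-\xi_k)\ge1 .$$
Because $a_0b_0=1+2\gamma$, the left side equals $1$ at $(x_k,\xi_k)=(x_0,2x_0)$. With $\eta=\kappa_1\gamma/(\kappa_0+\kappa_1)>0$, we obtain
$$x_k+\eta\xi_k\le(1+2\eta)x_0. \tag{3}$$

*Summing over users.* Put $X=\sum_kx_k$. We have $\sum_kx_k^2\ge X^2/K$, and the weighted Welch bound gives
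$$\sum_kx_k\xi_k=\operatorname{tr}\Big(\sum_kx_ks_ks_k^H\Big)^2\ge\frac{X^2}N=\frac{2X^2}K .$$
Multiplying (3) by $x_k$ and summing therefore gives $X\le Kx_0$.

Let $\Omega^*(\gamma)=\max_S\Omega(S,\gamma)$, and let $\Omega_0(\gamma)$ be the value for paired codes. The function $\Omega^*$ is Lipschitz. Wherever it is differentiable, its derivative is $\partial_\gamma\Omega$ at a maximizer. Thus
$$(\Omega^*)'\le Kx_0/\gamma=\Omega_0'$$
almost everywhere. Both functions vanish at $\gamma=0$, so $\Omega^*\le\Omega_0$. ∎

### C. Reduction to a skew-symmetric determinant

Let $f(y)=y^{1/2}-y^{-1/2}$. The symbols $\Re$ and $\Im$ act entrywise.

**Lemma 3.** If $Y\succeq I$ is Hermitian and $H=f(Y)$, then
$$\det\Re Y\le\det Y\,\det(I+\Im H).$$

*Proof:* Put $P=(Y-I)(Y+I)^{-1}$ and $\Phi=(2I+jH)^{-1}H$. Direct multiplication gives
$$(Y+I)(I-P\bar P)(\bar Y+I)=4\Re Y,$$
$$(2I+jH)(I-\Phi\bar\Phi)(2I-j\bar H)=4(I-\Im H).$$
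Moreover $4I+H^2=(Y+I)^2Y^{-1}$. Since $\Im H$ is real and skew-symmetric, $\det(I-\Im H)=\det(I+\Im H)>0$. It therefore suffices to show that
$$\det(I-P\bar P)\le|\det(I-\Phi\bar\Phi)|.$$

The matrix $\Phi$ is normal, with absolute value $P$, and $0\preceq P\prec I$. Thus $\Phi=P^{1/2}UP^{1/2}$ for a unitary $U$. With $Z=P^{1/2}\bar P^{1/2}$, Hölder's inequality for Schatten norms gives, for every $m\ge1$,
$$|\operatorname{tr}(\Phi\bar\Phi)^m|=|\operatorname{tr}(UZ\bar UZ^H)^m|\le\|Z\|_{2m}^{2m}=\operatorname{tr}(P\bar P)^m .$$
Now use $\log|\det(I-A)|=-\sum_{m\ge1}\Re\operatorname{tr}A^m/m$ for $\|A\|<1$. ∎

Define
$$\Psi(\beta)=t^{-1}\log E(1+\beta\sin^2\theta)^t,\qquad D=\operatorname{diag}(e^{j\varphi_k}).$$

**Lemma 4.** Let $t\ge1$, and let $H$ be a fixed Hermitian matrix. Put $A=\Im(D^HHD)$ and $\beta_k=\sum_{l\ne k}|H_{kl}|^2$. Then
$$t^{-1}\log E\det(I+A)^t\le\tfrac12\sum_k\Psi(\beta_k).$$

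*Proof:* Let $x>0$. Let $A_k$ be $A$ with row and column $k$ removed, and let $h$ be the off-diagonal part of column $k$. Then
$$\det(xI+A)=q_k\det(xI+A_k),\qquad q_k=x+h^T(xI+A_k)^{-1}h,$$
and $[(xI+A)^{-1}]_{kk}=1/q_k$.

The symmetric part of $(xI+A_k)^{-1}$ is $x(x^2I+A_k^TA_k)^{-1}$, which lies between $0$ and $I/x$. Also $h=h_1\cos\varphi_k+h_2\sin\varphi_k$, where $h_1,h_2$ do not depend on $\varphi_k$ and $\|h_1\|^2+\|h_2\|^2=\beta_k$. Given the other phases, therefore,
$$q_k=(x+\lambda_1)\cos^2\theta+(x+\lambda_2)\sin^2\theta,$$
with $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2\le\beta_k/x$. By Lemma 2(b),
$$\frac d{dx}\,\frac1t\log E\det(xI+A)^t\ \ge\ \sum_k\frac1{L(x+\beta_k/x,\,x)}\ =\ \frac d{dx}\sum_k\frac1{2t}\log E(x^2+\beta_k\sin^2\theta)^t .$$
Both differentiated functions are $K\log x+o(1)$ as $x\to\infty$. Integrating from $1$ to $\infty$ proves the claim. ∎

### D. Proof of Theorem 2 for $t\ge1$

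Take $Y=I+\gamma S^HS$ and $H=f(Y)$. Since $I+\gamma R=\Re(D^HYD)$, Lemmas 3 and 4 give
$$\Omega\le\log\det Y+\tfrac12\sum_k\Psi(\beta_k). \tag{4}$$
Put
$$y_0=1+2\gamma,\qquad f_0=f(y_0),\qquad\beta_0=f_0^2/4=\gamma^2/y_0 .$$
We must show that $\Omega\le N\log y_0+N\Psi(\beta_0)$.

If $S$ is WBE, then $\det Y=y_0^N$, and $H/f_0$ is a projection with all diagonal entries equal to $1/2$. Hence $\beta_k=\beta_0$ for all $k$, and (4) is the required bound. General code sets need two scalar inequalities.

**Lemma 5.** Let $\omega_0=\Psi'(\beta_0)$. Then $0<\omega_0<1/(1+\beta_0)$. If $\beta_0\ge1$, then
$$\Psi(\beta)\le\Psi(\beta_0)+\omega_0(\beta-\beta_0)\quad\text{for all }\beta\ge0.$$

*Proof:* The derivative $\omega=\Psi'$ is a weighted mean of $\sin^2\theta/(1+\beta\sin^2\theta)$. This proves the first claim, and shows that $\omega(0)=1/2$.

Since $e^{t\Psi(\beta)}={}_2F_1(-t,\tfrac12;1;-\beta)$, the hypergeometric equation becomes
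$$\beta(1+\beta)\omega'=Q(\beta,\omega):=\tfrac12-\omega-(\tfrac32-t)\beta\omega-t\beta(1+\beta)\omega^2 .$$
If $\beta_0\ge1$, then $\omega_0<1/2$. So $Q(\cdot,\omega_0)$ is a strictly concave quadratic that is positive at $0$.

Let $d=\omega-\omega_0$. Then $d(0)>0$, and $d$ has a first zero $\beta_1\in(0,\beta_0]$. There $d'\le0$, so $Q(\beta_1,\omega_0)\le0$. Consequently $Q(\beta,\omega_0)<0$ for all $\beta>\beta_1$.

We can write $\beta(1+\beta)d'=Q(\beta,\omega_0)+\kappa(\beta)d$ with $\kappa$ continuous. Variation of constants then gives $d<0$ for $\beta>\beta_1$. Hence $\beta_1=\beta_0$, and $\Psi(\beta)-\omega_0\beta$ is maximal at $\beta_0$. ∎

**Lemma 6.** For $y\ge1$,
$$\log\frac y{y_0}+\frac{2y_0}{(1+y_0)^2}\,f(y)\big(f(y)-f_0\big)\le\frac{2(y-y_0)}{1+y_0}.$$

*Proof:* Write $y=y_0u^2$ and $\epsilon=1/y_0$, so that $\epsilon\le\min(1,u^2)$. The claim becomes $\log u\le(u-1)W$, where
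$$W=1+\frac\epsilon{(1+\epsilon)^2}\,\frac{(u-1)^2}u+\frac{\epsilon^2}{(1+\epsilon)^2}\,\frac{1-u^2}{u^2}.$$
If $u\ge1$, then $W\ge(3+u^{-2})/4\ge u^{-1/2}$, and $\log u\le(u-1)u^{-1/2}$.

If $u<1$, then $W$ increases with $\epsilon\in[0,1]$. Setting $\epsilon=u^2$ gives
$$W\le1+\frac{u(1-u)}{1+u^2}\le1+\frac{1-u}2 .$$
The claim follows from $-\log u\ge(1-u)+(1-u)^2/2$. ∎

Now assume $\gamma\ge1+\sqrt2$, which is equivalent to $\beta_0\ge1$. The matrix $Y$ has $N$ eigenvalues $y_i\ge1$ with sum $Ny_0$, and its other eigenvalues equal $1$. Since $H_{kk}^2\ge f_0H_{kk}-\beta_0$,
$$\sum_k(\beta_k-\beta_0)\le\operatorname{tr}(H^2-f_0H)=\sum_{i=1}^Nf(y_i)\big(f(y_i)-f_0\big).$$
By (4) and Lemma 5,
$$\Omega-N\log y_0-N\Psi(\beta_0)\le\sum_{i=1}^N\Big[\log\frac{y_i}{y_0}+\frac{\omega_0}2f(y_i)\big(f(y_i)-f_0\big)\Big].$$
The right side is affine in $\omega_0$. It is nonpositive at $\omega_0=0$ by concavity of the logarithm. By Lemma 6, it is also nonpositive at $\omega_0=1/(1+\beta_0)=4y_0/(1+y_0)^2$. The actual $\omega_0$ lies between these values, which completes the proof of Theorem 2. ∎

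## IV. Eigenvalue spread and total squared correlation

### A. Worst-case eigenvalue spread for $K=2N$

Reference [1] tracks the approach to orthonormality through the extreme eigenvalues of $R$. The next theorem gives the feedback needed to control them.

**Theorem 3.** Let $K=2N$ and $0<\rho<1$. For every $S$,
$$\Pr\{\text{all eigenvalues of }R\text{ lie in }[1-\rho,1+\rho]\}\le\Big(\frac2\pi\arcsin\rho\Big)^N,$$
with equality for paired codes. A scheme that ensures this event for all $\varphi$ therefore needs
$$B\ge N\log_2\frac{\pi}{2\arcsin\rho}.$$
If $\pi/(2\arcsin\rho)$ is an integer, exactly this many bits suffice.

*Proof:* Take the phases modulo $\pi$. Let $\Sigma$ be the closed set of phase vectors for which $v_1,\dots,v_K$ are linearly dependent. It is invariant under a common shift of all phases. It also meets every coordinate circle, because $\det[v_1,\dots,v_K]$ changes sign when one phase advances by $\pi$.

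Let $\mathcal U(\delta_1,\dots,\delta_K)$ be the open set of $\varphi$ such that $\varphi+u\notin\Sigma$ whenever $|u_k|\le\delta_k$ for all $k$. Let $p(\delta)$ be the probability of $\mathcal U(\delta,\dots,\delta)$.

Suppose that all $\delta_l\ge\delta$, where $\delta<\pi/4$. Fix the phases other than $\varphi_k$, and let $\varphi_k=\psi$ give a point of $\Sigma$. If $|\varphi_k-\psi|\le2\delta$, put $c=(\varphi_k-\psi)/2$. Adding $-c$ to $\varphi_k$ and $c$ to the other phases gives a point of $\Sigma$. So each section of $\mathcal U$ in direction $k$ has length at most $\pi-4\delta$.

Raising $\delta_k$ by a small $h$ changes each arc of such a section from length $\ell$ to length
$$(\ell-2h)_+\le\ell\Big(1-\frac{2h}{\pi-4\delta}\Big).$$
Doing this for every $k$ gives $p(\delta+h)\le(1-2h/(\pi-4\delta))^Kp(\delta)$. Iterating from $\delta=0$ and letting $h\to0$, we obtain
$$p(\delta)\le(1-4\delta/\pi)^N. \tag{5}$$

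Now let the eigenvalues of $R$ at $\varphi$ lie in $[1-\rho,1+\rho]$. Suppose that $\varphi+u\in\Sigma$ with all $|u_k|\le\delta$. Then $\sum_kc_ke^{ju_k}e^{j\varphi_k}s_k=0$ for some real $c\neq0$. Put $x_k=c_k\cos u_k$ and $y_k=c_k\sin u_k$. We get $x^TRx=y^TRy$ and $\|y\|\le\|x\|\tan\delta$. Hence $1-\rho\le(1+\rho)\tan^2\delta$, which means $\cos2\delta\le\rho$.

The event is thus contained in $\mathcal U(\delta,\dots,\delta)$ for every $\delta<\frac12\arccos\rho$, and (5) gives the probability bound. The bound on $B$ follows by a union bound.

For paired codes the eigenvalues are $1\pm\cos\theta_i$, which gives equality. With $n$ equally spaced rotations modulo $\pi$ for each pair, one can always ensure $|\cos\theta_i|\le\sin(\pi/(2n))$. ∎

### B. Total squared correlation at even loads

For $K\ge2N$, the WL Welch bound is $T\ge K^2/(2N)$. Let
$$g_\alpha(\theta)=-\Big|\sum_{i=1}^\alpha e^{2j\theta_i}\Big|^2,\qquad\mathcal D_\alpha=-V_{g_\alpha}.$$

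**Theorem 4.** Let $\alpha=K/N$ be an even integer. For every $N$ and $B\ge0$, every $B$-bit scheme satisfies
$$ET\ge\frac{K^2}{2N}+\frac N2\,\mathcal D_\alpha(B/N).$$
For fixed $\alpha$ and $B/N$, grouped codebooks attain this bound to within $o(N)$.

We use the following form of the Brascamp–Lieb inequality [15, Theorem 1]. Let $X_1,\dots,X_K$ be jointly Gaussian and centered, each with identity covariance. Suppose their joint covariance is at most $\operatorname{diag}(m_1I,\dots,m_KI)$. Then, for nonnegative measurable $f_k$,
$$E\prod_kf_k(X_k)\le\prod_k\big(Ef_k(X_k)^{m_k}\big)^{1/m_k}.$$

*Proof of Theorem 4:* Put $a_k=s_k\otimes s_k$, $z_k=e^{2j\varphi_k}$ and $m_k=\sum_l|s_k^Hs_l|^2\ge1$. Then
$$2T=\sum_km_k+\Big\|\sum_kz_ka_k\Big\|^2 .$$
The Gram matrix of the $a_k$ is at most $\operatorname{diag}(m_k)$, by diagonal dominance. Cauchy–Schwarz gives $1\le m_k\,s_k^H(SS^H)^+s_k$, and hence the classical rank bound
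$$\sum_k1/m_k\le N .$$

Let $\chi$ be a standard complex Gaussian vector. Let $J=J_0(2\sqrt t\,|\chi_1|)$, where $J_0$ is the Bessel function. Averaging the identity $e^{-t\|w\|^2}=Ee^{2j\sqrt t\,\Re(\chi^Hw)}$ over the $z_k$ gives
$$Ee^{-t\|\sum_kz_ka_k\|^2}=E\prod_kJ_0\big(2\sqrt t\,|a_k^H\chi|\big).$$
In particular, $EJ^n=Ee^{-t|z_1+\dots+z_n|^2}$ for integers $n\geq1$. The Brascamp–Lieb inequality now yields
$$\log Ee^{-2tT}\le\sum_k\frac{\Theta(m_k)}{m_k},\qquad\Theta(m)=\log E|J|^m-tm^2. \tag{6}$$

We claim that $\Theta$ is concave on $[1,\infty)$. Let $\ell=-\log|J|\ge0$ and $\mu=E|J|\ge EJ=e^{-t}$. Then $\Theta''(m)+2t$ is the variance of $\ell$ under the weight $|J|^m$. It is at most the second moment of $\ell$ under this weight, which decreases with $m$. So it suffices to show that $E[|J|\ell^2]\le2t\mu$.

- If $t\le1$, use $y\log^2y\le1-y$ on $[0,1]$. This gives $E[|J|\ell^2]/\mu\le e^t-1\le2t$.
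- If $t\ge1$, use $y\log^2y\le4/e^2$. Also $\mu\ge EJ^2\ge\pi^{-1}\int_0^\pi e^{-t\theta^2}d\theta$, so $2t\mu\ge\operatorname{erf}(\pi)/\sqrt\pi>4/e^2$.

This proves the claim. It follows that $\Theta(m)-m\Theta'(m)$ is nondecreasing. At $m=1$ it is at least $\log\mu+t\ge0$. Bounding $\Theta$ in (6) by its tangent at $\alpha$, and using the rank bound, we get
$$\log Ee^{-2tT}\le K\Theta'(\alpha)+N\big(\Theta(\alpha)-\alpha\Theta'(\alpha)\big)=N\Theta(\alpha).$$
Since $\alpha$ is even, $E|J|^\alpha=Ee^{tg_\alpha}$. Thus Lemma 1(a) applies to $F=K^2/N-2T$.

For grouped codes, $F$ is the sum of $g_\alpha$ over the $N$ groups, evaluated at the residual phases. Lemma 1(b) then gives attainability. ∎

## V. Numerical results

The table evaluates the bound of Theorem 1 at $\gamma=6.689$, the target of the energy-efficiency game in [1]. The entries are computed from the formulas and involve no simulation. The loss is $10\log_{10}(\gamma/\gamma_{\rm eq})$, where $\log(1+\gamma_{\rm eq})=V/2$.

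| $t$ | Feedback $B/N$ (bits per pair) | Capacity per user $V/2$ | Least loss (dB) |
|---|---|---|---|
| 0 | 0 | 1.748 | 1.50 |
| 1 | 0.141 | 1.851 | 0.96 |
| 2 | 0.420 | 1.917 | 0.62 |
| 3 | 0.687 | 1.955 | 0.43 |
| $\infty$ | $\infty$ | 2.040 | 0 |

The last row is the performance obtained in [1]. Without feedback,
$$V(0)=4\log\frac{1+\sqrt{1+2\gamma}}2 ,$$
and the loss tends to 3 dB as $\gamma\to\infty$. Since $V$ is continuous, $o(N)$ feedback bits do not improve the limiting capacity per user. At high rates, Laplace's method gives
$$2\log(1+\gamma)-V(r)\sim\frac\pi{2e}\Big(\frac\gamma{1+\gamma}\Big)^22^{-2r}.$$

For the worst-case criterion of Theorem 3, one bit per pair gives $\rho=1/\sqrt2$, and two bits per pair give $\rho=\sin(\pi/8)\approx0.383$. No codebook of the same size does better, for any $N$.

## VI. Conclusions

The feedback cost of the WL doubling in [1] has been determined for equal received powers and independent uniform phases. With $2N$ users and SNR at least $1+\sqrt2$, no scheme achieves a larger limiting sum-capacity per user than pairing the users on orthogonal codes and quantizing their phase differences. Pairing also maximizes the probability of any prescribed eigenvalue spread. Grouping minimizes the large-system total squared correlation at every even load.

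One case of the sum-capacity bound at $K=2N$ remains unproved: codebooks that are not WBE, when $\gamma<1+\sqrt2$ and $B/N>r(1)$. The exact trade-offs at other loads and for unequal powers are also open.
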